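# Ideal tests for conditional independence: which graphs have a universal semimeasure?

Claude

*Autonomous unpublished manuscript*

### Abstract

The ideal test of a composite hypothesis requires a universal element among the enumerable semimeasures that satisfy the hypothesis. It is determined for which graphical models such an element exists. For a directed acyclic graph it exists iff no vertex is both an unshielded collider and an unshielded non-collider, and every chordless cycle of length at least four has at least two colliders. For an undirected graph it exists iff the graph is chordal. In all other cases every candidate fails by a factor that is exponential in the length of the data.

The universal element is computed for chordal graphs, where it yields conditional algorithmic mutual information as an ideal test, and for a common effect of two independent causes, where total conditional semimeasures appear.

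For timeseries, Granger non-causality has a universal element for every fixed number of time steps, but not when the number of steps grows.

## Introduction

Bauwens [2] proposed to represent a composite hypothesis by a universal enumerable semimeasure, and to compare hypotheses by the ratio of their representatives. The representative dominates the enumerable members of the hypothesis and is itself a member. The ratio can therefore be read both as a Bayes factor and as a generalized likelihood ratio. This paper asks which conditional independence hypotheses have such a representative.

The known existence results rest on convexity. Levin [11] showed that effectively presented convex sets have universal elements. Hutter [8] studied how existence depends on the notion of computability. Let $H^\uparrow$ denote the enumerable part of a set $H$. In [2, Proposition 1.2] existence is extended to products $H^\uparrow\times H'^\uparrow$, which covers independence and structural equations with partial computable functions.

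A conditional independence hypothesis leads instead to a set $(H\times H')^\uparrow$, where the product is enumerable but its factors need not be. That the two constructions differ is shown in [2, Corollary 2.6] and, for timeseries, in [3]. Related differences between conditioned and online semimeasures are studied in [4, 14]. In those works the joint semimeasure is unrestricted, so existence is not at issue. The overview in [2] can be read as asserting existence also for $(H\times H')^\uparrow$. In that reading it fails with four variables, as is shown below. The proposition proved there is not affected.

Janzing and Schölkopf [9] postulated an algorithmic Markov condition by analogy with the statistical one. Here its defining expression is derived, within an additive constant, as the ideal test for graphs without unshielded colliders. For a single collider the two differ by a linear term.

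**Overview of results.** Section 1 states the classification of graphs, Proposition 1.2. Section 2 constructs the universal elements and computes them in two cases. Section 3 proves the exponential gap for all remaining graphs. Section 4 treats the influence-free and strict causal hypotheses for timeseries.

**Definitions and notation.** As in [2], $2^n$ is the set of binary strings of length $n$, $x^i$ is the prefix of $x$ of length $i$, and $\epsilon$ is the empty string. All semimeasures are length conditional: they are non-negative and have sum at most 1 for each $n$. A function $F$ is enumerable if it is the limit of a non-decreasing sequence $F_t$ that is computable uniformly in $t$ and $n$. Let $\Delta F_t=F_t-F_{t-1}$. The relations $\leqslant^*$ and $=^*$ hold within a factor that does not depend on $n$ or the data. An element $U$ of a set is universal if $P\leqslant^*U$ for every $P$ in the set.

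The universal semimeasure $m$ and prefix-free complexity $K$ are conditioned on $n$, and $x^*=(x,K(x))$. The coding theorem $m(x)=^*2^{-K(x)}$ and the identity $m(x,y)=^*m(x)m(y|x^*)$ are used [7, 12]. Logarithms are binary.

Let $G$ be a finite graph with vertex set $V$, either a directed acyclic graph (DAG) or undirected. Each vertex $v$ carries an observable $X_v\in2^n$. For $S\subseteq V$, the marginal of a function $P$ on $x_S$ is $P_S$, so $P_\emptyset$ is the total mass. The induced subgraph is $G[S]$, the parents of $v$ are $pa(v)$, and $S\pm v$ denotes adding or removing a vertex. Paths and cycles ignore directions. A clique is any set of pairwise adjacent vertices, possibly empty. A *kernel* is a conditional probability distribution.

## 1 Graphical hypotheses

This section defines the hypothesis of a graph and states the main result. It also shows that the enumerable members of a directed hypothesis can be enumerated without leaving it.

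### 1.1 The classification

A non-negative function $P$ is *Markov* for a DAG if there are kernels $p_v$ such that

$$P(x)=P_\emptyset\prod_{v\in V}p_v(x_v|x_{pa(v)}).$$

Equivalently, each $X_v$ is independent of its non-descendants given its parents [10, Theorem 3.27]. For an undirected graph, $P$ is Markov if $X_A$ and $X_{A'}$ are independent given $X_S$ whenever $S$ separates $A$ from $A'$. Let $H_G$ be the set of semimeasures that are Markov for $G$. For a DAG this is a product of convex sets, one for each vertex. No effectivity is required of the kernels.

**Definition 1.1.** A *triple* is a path $u,v,w$ whose ends are not adjacent. It is *colliding* if $u\to v\leftarrow w$. A *hole* is a chordless cycle of length at least 4. A graph is *admissible* iff

- (a) no vertex is the middle of both a colliding and a non-colliding triple, and
- (b) every hole contains at least two colliding triples.

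An undirected graph has no colliding triples, so it is admissible iff it is chordal, that is, has no holes. For DAGs the condition depends only on the adjacencies and the colliding triples, which are the invariants of Markov equivalence [13].

**Proposition 1.2.** *Let $G$ be a DAG or an undirected graph.*

(i) *If $G$ is admissible, then $H_G^\uparrow$ has a universal element $m^G$.*

(ii) *Otherwise there is a $c>0$ with the following property. For every $U\in H_G^\uparrow$ there is a finite set $\mathcal Q\subset H_G^\uparrow$ such that for all large $n$, some $Q\in\mathcal Q$ and some $x$ satisfy*

$$Q(x)>2^{cn}\,U(x).$$

*For a DAG every $c<1/4$ has this property, and two semimeasures $Q$ suffice.*

Part (i) is proved in section 2 and part (ii) in section 3.

All graphs with at most three vertices are admissible. Hence a single statement "$X$ and $Z$ are independent given $Y$" has an ideal test. Two statements can be too many. The graph with arrows $a\to y\leftarrow b$ and $y\to z$ says that $X_a,X_b$ are independent, and that $X_z$ is independent of both given $X_y$. This is the standard pattern from which a causal relation between $y$ and $z$ is inferred, and it violates (a).

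### 1.2 Enumerations inside the hypothesis

**Lemma 1.3.** *Let $G$ be a DAG. There are rational Markov semimeasures $P^i_t$, computable in $i,t,n$ and non-decreasing in $t$, with $P^i_0=0$, whose limits $P^1,P^2,\dots$ are exactly the elements of $H_G^\uparrow$. The same holds if the graph and the finite ranges of the observables depend computably on $n$.*

*Proof.* Let $Q$ be the $i$-th semimeasure in an effective list of all enumerable semimeasures, with a rational enumeration $Q_t$. Fix $n$ and let $R_0=0$. For $j=1,2,\dots$, search for a rational Markov function $R_j$ and a time $s$ such that

$$R_j\geqslant R_{j-1},\qquad R_j\geqslant(1-1/j)\,Q_j,\qquad R_j(x)<Q_s(x)\ \text{ wherever } R_j(x)>0.$$

Let $P^i_t$ be the last $R_j$ found within $t$ steps. The limit is at most $Q$. It is Markov because conditional independences are polynomial equations.

Suppose that $Q$ is Markov. For $\lambda<1$ close to 1 and large $s$, the function $\lambda Q$ satisfies the three conditions, strictly on the support of $Q$. This remains true if its total mass and kernels are replaced by close rational ones with the same zeros. So every search succeeds, and $P^i=Q$. $\square$

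An enumeration whose stages are rational and Markov is called *exact*.

## 2 Graphs with a universal element

This section proves Proposition 1.2(i). A chordal graph has an acyclic orientation without colliding triples, and this orientation has the same Markov distributions [10, Chapters 2 and 3]. It therefore suffices to treat an admissible DAG $G$.

Mixing the kernels of the $P^i$ vertex by vertex preserves the Markov property, but kernels move up and down during an enumeration. The construction repairs this by multiplying a kernel with a small power of the probability of its condition, and removing that power from the rest of the graph.

### 2.1 The structure of an admissible graph

Let $T$ be the set of middles of colliding triples, and let $B=V\setminus T$. For $y\in T$ let

$$A(y)=pa(y)\cap B,\qquad E(y)=(pa(y)\cap T)+y.$$

A set $A\subseteq B$ is *convex* if any two of its vertices that are joined by a path with all inner vertices in $B\setminus A$ are adjacent. The set $B$ and all cliques in $B$ are convex.

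**Lemma 2.1.**

(i) *If $y\in T$ and $y\to z$, then $pa(y)\subset pa(z)$ and $z\in T$. The parents of a vertex of $B$ form a clique in $B$.*

(ii) *If $D\subseteq T$ contains $E(y)$ for each $y\in D$, then $D$ is a disjoint union of sets $E(y_1),\dots,E(y_r)$.*

(iii) *Each $A(y)$ is convex.*

*Proof.* (i) By (a), every parent of $y$ is adjacent to $z$, and by acyclicity it is a parent of $z$. So $z$ has two non-adjacent parents. Hence a vertex of $B$ has no parent in $T$. Its parents are pairwise adjacent by the definition of $B$.

(ii) Let $y_1,\dots,y_r$ be the vertices of $D$ without children in $D$. By (i) the arrows inside $T$ are transitive, so the sets $E(y_j)$ cover $D$. A vertex $v$ in two of them would be the middle of a non-colliding triple $y_j\leftarrow v\to y_l$, which contradicts (a).

(iii) Suppose that two non-adjacent vertices of $A(y)$ are joined by a path through $B\setminus A(y)$, and take a shortest such path. Its inner vertices are not parents of $y$, and by (i) they are not children of $y$. Together with $y$ the path forms a hole with only one vertex in $T$. This contradicts (b). $\square$

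A function of $x_S$ *splits* if it is a product of non-negative functions on cliques in $S$. The next lemma collects known facts on collapsibility and convexity in chordal graphs [1, 6]. A proof is included in the appendix.

**Lemma 2.2.** *Let $S\subseteq B$.*

(i) *A function of $x_S$ is Markov for $G[S]$ iff it splits.*

(ii) *If $S$ is convex and $P$ is Markov for $G$, then $P_S$ splits.*

(iii) *If $A\subsetneq S$ are convex, there is a $v\in S\setminus A$ whose neighbours in $S$ form a clique, and for which $S-v$ is convex.*

### 2.2 Majorants

Fix the list $P^i_t$ of Lemma 1.3. Exponents $\theta$ are rationals in $[0,1)$, and a ratio with numerator zero is read as zero.

**Definition 2.3.** Let $A\subseteq S\subseteq V$. A *majorant of type* $(S,A,\theta)$ is a non-decreasing computable sequence of real functions $F_t(x_S)$, with $F_0=0$ and finite limit $F$, such that:

- (M1) $F$ is Markov for $G[S]$.
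- (M2) $F_A^{1/(1-\theta)}$ is a semimeasure.
- (M3) For some $c>0$ and all $i\geqslant1$, $t$ and $n$, one has $F_t\geqslant c^i\,P^i_{S,t}/(P^i_{A,t})^\theta$.

It is *strong* if even

$$\Delta F_t\geqslant c^i\,\Delta P^i_{S,t}/(P^i_{A,t})^\theta. \tag{1}$$

Summing (1) over time gives (M3), because $P^i_{A,t}$ is non-decreasing. By Hölder's inequality and its equality case, (M2) is equivalent to

$$\sum_{x_S}F(x_S)\,g(x_A)^\theta\leqslant1\quad\text{for every semimeasure } g. \tag{2}$$

The limit of a majorant of type $(V,\emptyset,0)$ is a universal element of $H_G^\uparrow$.

**Lemma 2.4.**

(i) *For every clique $C$ there is a strong majorant of type $(C,C,\theta)$.*

(ii) *Let $v\notin S$, and suppose that $S=pa(v)$ or that $S+v$ is a clique. If there is a strong majorant of type $(S,A,\theta)$, there is one of type $(S+v,A,\theta)$.*

*Proof.* (i) Take $F_t=\sum_i2^{-i}(P^i_{C,t})^{1-\theta}$. Every non-negative function on a clique is Markov. Hölder's inequality gives (2), and concavity of the power gives (1) with $c=(1-\theta)/2$.

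(ii) Let $F$ be the given majorant. Let $r^i_t(x_v|x_S)$ be the kernel $\Delta P^i_{S+v,t}/\Delta P^i_{S,t}$, taken uniform where the denominator vanishes. Define $W_0=0$ and

$$\Delta W_t=\Delta F_t\sum_i2^{-i}r^i_t.$$

Then $W_S=F$, which gives (M1) and (M2). The $i$-th term gives (1) with $c/2$ in place of $c$. $\square$

The main step attaches several sets $S_j$ to a convex set $S_0$ at once.

**Lemma 2.5.** *Let $S_0$ be convex, let $S=S_0\cup S_1\cup\dots\cup S_r$, and let $A_j=S_j\cap S_0$. Suppose that one of the following holds.*

- (I) *$r=1$, the set $S=S_0+v$ is convex with $v\notin S_0$, and $S_1=C+v$, where the neighbours of $v$ in $S$ form the clique $C$.*
- (II) *$r\geqslant0$ and $S_j=A(y_j)\cup E(y_j)$ for $j\geqslant1$, where $y_j\in T$, $A(y_j)\subseteq S_0$, and the sets $E(y_j)$ are disjoint.*

*Suppose that for every $\theta$ there are majorants of type $(S_0,A,\theta)$ for all convex $A\subseteq S_0$, and strong majorants of type $(S_j,A_j,\theta)$ for $j\geqslant1$. Then there are strong majorants of type $(S,A,\theta)$ for every $\theta$ and all convex $A\subseteq S_0$.*

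*Proof.* Every $P$ that is Markov for $G$ satisfies

$$P_S\prod_{j\geqslant1}P_{A_j}=P_{S_0}\prod_{j\geqslant1}P_{S_j}. \tag{3}$$

In case (I) this holds because $P_S$ splits, and so is a function of $x_{S_0}$ times a function of $x_{S_1}$. In case (II), let $q_j$ be the product of the kernels $p_v$ for $v\in E(y_j)$. By Lemma 2.1(i), $q_j$ depends only on $x_{S_j}$, and $B\cup S$ contains the parents of all its vertices. Hence $P_S=P_{S_0}\prod_jq_j$ and $P_{S_j}=P_{A_j}q_j$, which gives (3).

Extend the list $S_1,\dots,S_r$ by an entry $S_j=A_j=C$ for each clique $C\subseteq S_0$, including the empty one, and let $r$ denote the new length. Equation (3) is preserved, and Lemma 2.4(i) supplies strong majorants for the new entries.

Choose a rational $\delta>0$ with $\tau=\theta+r\delta<1$. Let $D^0$ be a majorant of type $(S_0,A,\tau)$. For $j\geqslant1$, let $D^j$ be a majorant of type $(S_0,A_j,\tau)$, and let $W^j$ be a strong majorant of type $(S_j,A_j,1-\delta)$. Define

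$$F_t=(D^0_t)^{\theta/\tau}\prod_{j=1}^r(D^j_t)^{\delta/\tau}\,W^j_t. \tag{4}$$

**Condition (M1).** Powers of the $D^j$ split. Each $W^j$ is either a function on a clique of $S\cap B$, or a splitting function on $A_j$ times kernels for the vertices of $E(y_j)$. So $F$ is a splitting function on $S\cap B$ times one kernel for each vertex of $S\cap T$. By Lemma 2.2(i) it is Markov.

**Condition (M2).** Each $g_j=(W^j_{A_j})^{1/\delta}$ is a semimeasure. Summing first over the disjoint sets $S_j\setminus S_0$ gives

$$\sum_{x_S}F\,g^\theta=\sum_{x_{S_0}}(D^0g^\tau)^{\theta/\tau}\prod_j(D^jg_j^\tau)^{\delta/\tau}.$$

The outer exponents add up to 1. By Hölder's inequality and (2) for the $D^j$, the sum is at most 1.

**Condition (1).** Write $P=P^i$. Fix $t$ and $x_S$ with $P_{S,t}(x_S)>0$, so that all marginals below are positive at time $t$. Insert the bounds (M3) for the factors of (4). By (3) their product is

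$$c^i\,\frac{P_{S_0,t}}{P_{A,t}^\theta}\prod_j\frac{P_{S_j,t}}{P_{A_j,t}}=c^i\,\frac{P_{S,t}}{P_{A,t}^\theta}$$

for a constant $c>0$. All factors of (4) are non-decreasing, so $\Delta F_t$ is at least $\Delta W^j_t$ times the other factors at time $t$. Using (1) for $W^j$ therefore gives, for each $j$,

$$\Delta F_t\geqslant c^i\,\frac{P_{S,t}}{P_{A,t}^\theta}\cdot\frac{\Delta P_{S_j,t}}{P_{S_j,t}}. \tag{5}$$

By Lemma 2.2, at every time

$$P_{S_0}\prod_{v\in S_0}P_{pa(v)\cap S_0}=P_\emptyset\prod_{v\in S_0}P_{(pa(v)\cap S_0)+v}.$$

The sets on the right are distinct cliques of $S_0$. Combined with (3) for the original list, this gives an identity $P_S\,\Gamma=\prod_{j\in J}P_{S_j}$, where $J\subseteq\{1,\dots,r\}$ and $\Gamma$ is a product of marginals. Since $\Gamma$ is non-decreasing in time,

$$\frac{P_{S,t-1}}{P_{S,t}}\geqslant\prod_{j\in J}\frac{P_{S_j,t-1}}{P_{S_j,t}}\geqslant1-\sum_{j=1}^r\frac{\Delta P_{S_j,t}}{P_{S_j,t}}.$$

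The last sum is thus at least $\Delta P_{S,t}/P_{S,t}$. Averaging (5) over $j$ gives (1) with constant $c/r$. $\square$

*Proof of Proposition 1.2(i).* First, majorants of type $(S,A,\theta)$ exist for all convex $A\subseteq S\subseteq B$. This is shown by induction on the size of $S$. For $S=\emptyset$ use Lemma 2.4(i). If $A\neq S$, take $v$ from Lemma 2.2(iii) and apply case (I) of Lemma 2.5 to $S_0=S-v$. The required strong majorants of type $(C+v,C,\theta)$ come from Lemma 2.4. If $A=S\neq\emptyset$, take a majorant $F$ of type $(S,\emptyset,0)$, which has just been obtained. Then $F^{1-\theta}$ is a majorant of type $(S,S,\theta)$.

Second, for each $y\in T$ there are strong majorants of type $(pa(y)+y,A(y),\theta)$. This is shown by induction along a topological order. By Lemma 2.1, $pa(y)\cap T$ is a disjoint union of sets $E(y_j)$ with $A(y_j)\subseteq A(y)$. Case (II) with $S_0=A=A(y)$ gives a strong majorant of type $(pa(y),A(y),\theta)$, and Lemma 2.4(ii) adds $y$.

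Finally, write $T$ as a disjoint union of sets $E(y_j)$. Case (II) with $S_0=B$ gives a majorant of type $(V,\emptyset,0)$. $\square$

### 2.3 Two explicit forms

**Proposition 2.6.** *If a DAG $G$ has no colliding triple, then*

$$m^G(x)=^*\prod_v\frac{m(x_v,x_{pa(v)})}{m(x_{pa(v)})}=^*\prod_vm(x_v|x_{pa(v)}^*).$$

*Proof.* Every hole in a DAG contains a colliding triple, so $G$ is admissible. For a clique $C$, the semimeasure $m(x_C)$ with all other observables held constant belongs to $H_G^\uparrow$. Hence $m^G_C=^*m(x_C)$. Each kernel of $m^G$ is the ratio of its marginals on the cliques $pa(v)+v$ and $pa(v)$. $\square$

The last product is the one that appears in the algorithmic Markov condition [9]. In particular, for independence of $X$ and $Z$ given $Y$, the ideal test $\log(m/m^G)$ equals

$$K(x,y)+K(y,z)-K(y)-K(x,y,z)$$

within an additive constant.

For a collider another notion from [2, Section 2.2] is needed. An enumerable conditional semimeasure $Q(z|w,y)$ is *total in* $y$ if $\sum_zQ(z|w,y)$ does not depend on $y\in2^n$. These semimeasures form a convex set and can be listed as in Lemma 1.3. So they have a universal element $m(z|w,\underline y)$.

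**Proposition 2.7.** *For the graph $X\to Z\leftarrow Y$,*

$$m^G(x,y,z)=^*m(x)\,m(y)\,\big[\,m(z|x^*,\underline y)+m(z|y^*,\underline x)\,\big].$$

Thus the independence of two causes already forces their common effect to be total in one of them.

*Proof.* Both directions use a guess $j$ for $K(x)$, as in the proof of symmetry of information [7]. The function

$$m(y)\sum_{j\geqslant K(x)}2^{-j-1}m(z|x,j,\underline y)$$

is an enumerable semimeasure, and its sum over $z$ is $m(y)$ times a function of $x$. So it belongs to $H_G^\uparrow$. Together with the symmetric function, it gives $\geqslant^*$.

Conversely, let $U_t$ be an exact enumeration of $m^G$. The total mass of $m^G$ exceeds some rational $c>0$ for all $n$. By skipping stages, assume that $U_0=0$ and $U_{\emptyset,t}>c$ for $t\geqslant1$. Let $f_t(x)$ and $g_t(y)$ be the marginals, with limits $f$ and $g$. From $U_t(x,y)=f_t(x)g_t(y)/U_{\emptyset,t}$ it follows that

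$$c\,\Delta U_t(x,y)\leqslant g(y)\,\Delta f_t(x)+f(x)\,\Delta g_t(y).$$

Let $r_t(z|x,y)$ be the kernel $\Delta U_t(x,y,z)/\Delta U_t(x,y)$, taken uniform where the denominator vanishes. Then

$$c\,m^G(x,y,z)\leqslant g(y)\sum_tr_t\,\Delta f_t(x)+f(x)\sum_tr_t\,\Delta g_t(y).$$

Choose an integer $d$ with $f(x)\leqslant2^{d-K(x)}$, and let

$$Q(z|x,j,y)=2^{j-d}\sum\{r_t(z|x,y)\,\Delta f_t(x):f_t(x)\leqslant2^{d-j}\}.$$

This is an enumerable conditional semimeasure that is total in $y$. For $j=K(x)$ the sum includes all $t$. Hence the first term above is $\leqslant^*m(y)m(x)m(z|x^*,\underline y)$. The second term is symmetric. $\square$

## 3 Graphs without a universal element

This section proves Proposition 1.2(ii). For a DAG the obstruction is due to computability alone. Indeed, if $p^i_v$ are the kernels of $P^i$, then $\prod_v\sum_i2^{-i}p^i_v$ is Markov and dominates all of $H_G^\uparrow$.

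### 3.1 Independence limits the use of partial functions

If two observables are independent, the mass of one pair of values can grow only together with a whole row or column. This cannot happen often. The next lemma turns the observation into a bound, related to the separation of total from ordinary conditional semimeasures in [2, Lemma 2.8].

Let $k=\lfloor n/2\rfloor$ and $N=2^k$. Strings $\alpha,\beta\in2^k$ and pairs $(\alpha,\beta)$ are regarded as elements of $2^n$, by concatenation and padding. The all-zero string is written $0$.

**Lemma 3.1.** *Let $R_t(\alpha,\beta,\zeta)$, with $\zeta\in2^n$, be a rational enumeration of a semimeasure $R$. Suppose that every marginal $R_t(\alpha,\beta)$ is a matrix of rank at most 1. Let $Z$ be a set of at most $N^2/2$ pairs, enumerable uniformly in $n$.*

*There is a partial computable $\phi$ with the following property. If $k>12$ and $R(\alpha,\beta)>N^{-3}$ for all pairs, then for some $(\alpha,\beta)\notin Z$ the value $\phi(\alpha,\beta)$ is defined and*

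$$R(\alpha,\beta,\phi(\alpha,\beta))\leqslant\frac{2k^2}{N}\,R(\alpha,\beta).$$

*Proof.* Let $\eta=k^2/N$. Wait until $R_t(\alpha,\beta)>N^{-3}$ for all pairs, and then treat the pairs one after another. When the turn of $(\alpha,\beta)$ starts at time $t$, let $\phi(\alpha,\beta)$ be a $\zeta$ that minimizes $R_t(\alpha,\beta,\zeta)$. The turn ends at the first $t'\geqslant t$ at which the pair has appeared in $Z$ or $R_{t'}(\alpha,\beta)>(1+\eta)R_t(\alpha,\beta)$.

If some turn never ends, its pair is outside $Z$ and

$$R(\alpha,\beta,\phi(\alpha,\beta))\leqslant(2^{-n}+\eta)\,R_t(\alpha,\beta)\leqslant2\eta\,R(\alpha,\beta).$$

Suppose that all turns end. The quantity

$$\Pi_t=\prod_\alpha R_t(\alpha,0)\prod_\beta R_t(0,\beta)$$

starts above $N^{-6N}$ and never exceeds 1. Since $R_t(\alpha,0)R_t(0,\beta)=R_t(\alpha,\beta)R_t(0,0)$, the turn of a pair outside $Z$ multiplies $\Pi_t$ by at least $1+\eta$. Hence $\frac12N^2\log(1+\eta)\leqslant6Nk$. As $\log(1+\eta)\geqslant\eta$ for $\eta\leqslant1$, this contradicts $k>12$. $\square$

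Apply the lemma to $m^G$ for the graph $X\to Z\leftarrow Y$, with the empty set of excluded pairs. It gives triples $x,y,z$ for which $m(z|x,y)\geqslant^*1$, while $m^G(x,y,z)\leqslant^*n^22^{-n/2}m(x)m(y)$. So the formula of Proposition 2.6 fails for a collider by an exponential factor.

### 3.2 Directed graphs

**Lemma 3.2.** *A DAG that is not admissible contains one of the following.*

1. *A colliding triple $a\to y\leftarrow b$, and a child $z$ of $y$ that is not adjacent to $b$.*
2. *A hole with exactly one colliding triple $a\to z\leftarrow b$.*
3. *Non-adjacent vertices $a,b$ with three common children $s,y,z$, where $y\to z$, and $s$ is adjacent to $y$ but is neither a parent nor a descendant of $z$.*

*Proof.* Every hole has a colliding triple, so a violation of (b) is case 2. Suppose that cases 1 and 2 do not occur, and that $y$ is the middle of a colliding triple $a,y,b$ and of a non-colliding triple $s,y,z$. Name the ends of the latter so that $y\to z$ and $s$ is not a descendant of $z$.

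Since case 1 does not occur, every child of $y$ is adjacent to $a$ and $b$, and hence is a child of both. If $y\to s$, this gives case 3.

Let $s\to y$. Then $s\neq a,b$, because $s$ is not adjacent to $z$. If $s$ were not adjacent to $a$, then $a\to y\leftarrow s$ and $z$ would give case 1. The same holds for $b$. So $a,s,b,z$ is a hole. It has a second colliding triple, which can only be $a\to s\leftarrow b$. This is case 3. $\square$

*Proof of Proposition 1.2(ii) for a DAG.* Let $U\in H_G^\uparrow$, and take an exact enumeration. In each case of Lemma 3.2, choose one of $a,b$ that is not an ancestor of the other, and let $S$ be its set of parents. Then $X_a$ and $X_b$ are independent given $X_S$. The set $S$ contains none of the named vertices, and $S+a+b$ consists of ancestors of $z$. Let $\langle\alpha,\beta\rangle$ be the event

$$X_a=\alpha,\quad X_b=\beta,\quad X_S=0.$$

The matrices $U_t\langle\alpha,\beta\rangle$ have rank at most 1.

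For each pair $(\alpha,\beta)$ define two data points $\xi'$ and $\xi''$ by the table. Coordinates that are not listed are 0. The function $\phi=\phi(\alpha,\beta)$ is chosen below.

| Case | $\xi'$ | $\xi''$ |
|---|---|---|
| 1 | $x_a=\alpha,\ x_b=\beta,\ x_y=(\alpha,\beta)$ | $x_a=\alpha,\ x_y=(\alpha,\beta),\ x_z=\phi$ |
| 2 | $x_a=\alpha,\ x_b=\beta$ | $x_a=\alpha,\ x_b=\beta,\ x_z=\phi$, and $(\alpha,\beta)$ on the rest of the hole |
| 3 | $x_a=\alpha,\ x_b=x_y=\beta$ | $x_a=\alpha,\ x_b=x_y=\beta,\ x_s=x_z=\phi$ |

In each case $\xi'$ and $\xi''$ have the same restriction $\pi$ to $pa(z)$, and $\pi$ determines $(\alpha,\beta)$. Let $Z$ be the set of pairs for which $U\langle\alpha,\beta\rangle$ or $U_{pa(z)}(\pi)$ exceeds $4/N^2$. It is enumerable and has at most $N^2/2$ elements. In cases 1 and 2 let

$$R(\alpha,\beta,\zeta)=U(\langle\alpha,\beta\rangle,X_z=\zeta).$$

In case 3 let $R$ be the average of this function and $U(\langle\alpha,\beta\rangle,X_s=\zeta)$. Take $\phi$ from Lemma 3.1.

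Let $Q'$ give weight $N^{-2}$ to each $\xi'$. It is Markov, since $X_a,X_b$ are independent and all other observables are functions of their parents. The semimeasure $Q''$ uses only the pairs on which $\phi$ is defined.

- In case 1 it gives weight $N^{-2}$ to each $\xi''$. It is Markov, since one can draw $X_a$, then $X_y$ given $X_a$, and compute $X_z$ from $X_y$.
- In case 2 it gives weight $N^{-2}$ to each $\xi''$. The hole without $z$ is a path whose arrows point away from one vertex. Each inner vertex carries the whole pair, so the observables form a Markov chain along this path. Also, $X_z$ is a function of $X_a,X_b$. So $Q''$ is Markov.
- In case 3 it gives weight $N^{-3}$ to each of the $N$ points obtained from $\xi''$ by replacing $x_b$ with an arbitrary $\beta'\in2^k$. It is Markov, since $X_b$ is independent of the rest, $\{a,s,y\}$ is a clique, and $X_z$ is a function of $X_a,X_y$.

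Hence $Q',Q''\in H_G^\uparrow$. Let $0<c<1/4$ and $L=2^{cn}$, and suppose that $Q',Q''\leqslant LU$ at some large length $n$. Then $R(\alpha,\beta)\geqslant U(\xi')\geqslant N^{-2}/L>N^{-3}$ for all pairs. Lemma 3.1 gives a pair outside $Z$ with

$$R(\alpha,\beta,\phi)\leqslant8k^2/N^3. \tag{6}$$

For this pair, let $\mathcal E$ be the intersection of $\langle\alpha,\beta\rangle$ with the event $X_{pa(z)}=\pi$. It contains $\xi'$ and involves only non-descendants of $z$.

In cases 1 and 2, the kernel of $U$ at $z$ satisfies $u_z(\phi|\pi)\geqslant U(\xi'')/U_{pa(z)}(\pi)\geqslant1/(4L)$. Therefore

$$R(\alpha,\beta,\phi)\geqslant U(\mathcal E)\,u_z(\phi|\pi)\geqslant\frac1{4L^2N^2}.$$

In case 3, the event $\mathcal E$ also contains $\xi''$, and $X_s,X_z$ are independent given $\mathcal E$. By the inequality of arithmetic and geometric means,

$$R(\alpha,\beta,\phi)^2\geqslant U(\mathcal E,X_s=\phi)\,U(\mathcal E,X_z=\phi)=U(\mathcal E)\,U(\mathcal E,X_s=X_z=\phi)\geqslant\frac1{L^2N^5}.$$

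In all cases (6) gives $L\geqslant\sqrt N/(8k^2)$. This is false for large $n$, because $c<1/4$. $\square$

### 3.3 Undirected graphs

Two standard facts are used [10, Chapter 3]. A product of non-negative functions on cliques is Markov. Conversely, by the Hammersley–Clifford theorem, a positive function is such a product if any two non-adjacent observables are independent given all others.

*Proof of Proposition 1.2(ii) for an undirected graph.* Let the vertices $1,\dots,\ell$ form a hole, with indices taken modulo $\ell$. Set all observables outside the hole to 0. Let $\mathcal Q$ consist of the following Markov distributions:

- the uniform distribution on the hole;
- the point mass at 0;
- for each $i$, the distribution in which $X_i=X_{i+1}$ is uniform and the rest is 0.

Suppose that $U$ is Markov and that $Q\leqslant LU$ for all $Q\in\mathcal Q$ at length $n$. The restriction $f$ of $U$ to data that vanish outside the hole is positive. By the Hammersley–Clifford theorem it is a product of functions on the edges of the hole.

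For $\alpha\in2^n$, let $f[I]$ be the value of $f$ at the point that equals $\alpha$ on $I$ and 0 elsewhere. Then

$$f[1,\dots,\ell]\prod_if[i]=f[\emptyset]\prod_if[i,i+1],$$

because an edge function $g$ contributes $g(\alpha,\alpha)g(\alpha,0)g(0,\alpha)g(0,0)^{\ell-2}$ to both sides. The right side is at least $L^{-\ell-1}2^{-\ell n}$. Each of the $\ell+1$ factors on the left has sum at most 1 over $\alpha$. So for some $\alpha$ all of them are at most $(\ell+1)2^{-n}$. Hence $L\geqslant2^{n/(\ell+1)}/(\ell+1)$, and every $c<1/(\ell+1)$ has the required property. $\square$

## 4 Hypotheses for two timeseries

This section applies the classification to the conditional independence forms of two hypotheses from [2]. It then shows that a growing number of time steps creates a further obstruction.

### 4.1 A fixed number of time steps

Consider timeseries $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$.

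- In the *influence-free* graph, $X_i$ has parents $X^{i-1}$, and $Y_i$ has parents $X^i,Y^{i-1}$. The Markov property says that $P(y^i|x)=P(y^i|x^i)$ for all $i$. This is Granger non-causality of $Y$ for $X$, in the form of [2, Definition 2.9 and Proposition 2.10].
- In the *strict causal* graph, both $X_i$ and $Y_i$ have parents $X^{i-1},Y^{i-1}$.

**Corollary 4.1.** *Let $r$ be fixed, and let all $X_i,Y_i$ range over $2^n$. The enumerable influence-free semimeasures have a universal element. The enumerable strict causal semimeasures have one iff $r\leqslant2$.*

*Proof.* In the influence-free graph each series is a clique, and $X_i$ is adjacent to $Y_j$ iff $i\leqslant j$. The parents of $X_i$ form a clique, and every child of $Y_i$ is adjacent to all other neighbours of $Y_i$. This gives (a). A hole would consist of $X_i,Y_j,Y_{j'},X_{i'}$ with $i\leqslant j<i'\leqslant j'<i$, which is impossible.

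The strict causal graph has no edges for $r=1$. For $r=2$ it is a single hole with two colliding triples. For $r\geqslant3$ it contains the triples $X_1\to X_2\leftarrow Y_1$ and $X_3\leftarrow X_2\to Y_3$. $\square$

### 4.2 Binary timeseries of growing length

Now let $x,y\in2^n$ be binary timeseries with $n$ time steps.

**Proposition 4.2.** *For every enumerable influence-free $U$ there are enumerable influence-free $Q',Q''$ such that for each $n>17$, some $Q\in\{Q',Q''\}$ and some $x,y\in2^n$ satisfy*

$$Q(x,y)=2^{-n}\geqslant2^{\lfloor n/17\rfloor}\,U(x,y).$$

As in the games of [3], a constant loss is forced in each block of two steps. Here the losses are accumulated along a random branch.

*Proof.* Take an exact enumeration $U_t$, and let $L=2^{\lfloor n/17\rfloor}$. Let $Q'$ give weight $2^{-n}$ to each pair $(x,0^n)$.

The construction of $Q''$ assigns to strings $v$ labels $\phi(v)$ of the same length, starting from $\phi(\epsilon)=\epsilon$. For a labelled $v$ of length $i$ let

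$$q_t(v)=U_t(Y^i=\phi(v)\mid X^i=v).$$

Wait until $U_t(x)>2^{-n}/L$ for all $x$, and then treat the strings $x\in2^n$ in lexicographic order. When the turn of $x$ starts at time $t$, label its unlabelled prefixes $vb$, shortest first. The label $\phi(vb)$ is the one-bit extension of $\phi(v)$ that minimizes $q_t(vb)$. Since $U_t$ is influence-free, this ensures $q_t(vb)\leqslant q_t(v)/2$. Set $Q''(x,\phi(x))=2^{-n}$. The turn ends at the first $t'\geqslant t$ with $U_{t'}(x,\phi(x))>2^{-n}/L$.

On the support of $Q''$ each $y_i$ is a function of $x^i$, so $Q''$ is influence-free. If some wait never ends, the claim holds. Suppose that all waits end.

If $x$ extends $vb$, then both

$$U_t(x)\,q_t(v)\qquad\text{and}\qquad U_t(x)\,\big(q_t(v)-q_t(vb)\big) \tag{7}$$

are $U_t$-masses of fixed events. They are therefore non-negative and non-decreasing in $t$. Let $I(v)$ be the closed time interval occupied by the turns of the extensions of $v$, let $s(v)$ be its first moment, and let

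$$M(v)=\max\{q_t(v):t\in I(v)\}.$$

Then $M(\epsilon)=1$, $M(vb)\leqslant M(v)$, and $M(x)>2^{-n}/(L\,U(x))$.

Fix $v$ of length at most $n-2$. Let $t_0\in I(v0)$ and $t_1\in I(v10)$ attain $M(v0)$ and $M(v10)$, and let $s=s(v1)$. Then $s(v)\leqslant t_0\leqslant s\leqslant t_1\leqslant s(v11)$, and $v1$ was labelled at time $s$. For every $x$ extending $v11$, the monotonicity of (7) gives

$$
\begin{aligned}
U_{s(v11)}(x)\big(M(v)-M(v10)\big)&\geqslant U_{t_1}(x)\big(q_{t_1}(v)-q_{t_1}(v1)\big)\\
&\geqslant\tfrac12U_s(x)\,q_s(v)\\
&\geqslant\tfrac12U_{t_0}(x)\,q_{t_0}(v)\\
&\geqslant\tfrac12U_{s(v)}(x)\,M(v0).
\end{aligned}\tag{8}
$$

For a prefix $w$ of $x$ let $\psi(w,x)=M(w)/U_{s(w)}(x)$. This does not increase when $w$ is extended. For $x$ extending $v$, let $\rho(x)\leqslant1$ be the factor by which $\psi$ changes when $v$ is extended by the next two bits of $x$. Let $x',x'',x'''$ extend $v00,v10,v11$ respectively, and let $\lambda=M(v10)/M(v)$. Then $\rho(x'')\leqslant\lambda$, and by (8)

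$$\rho(x')\rho(x''')\leqslant\frac{M(v0)}{M(v)}\cdot\frac{U_{s(v)}(x''')}{U_{s(v11)}(x''')}\leqslant2(1-\lambda).$$

The product of the three factors is at most $2\lambda(1-\lambda)\leqslant1/2$. So the mean of $\log\rho(x)$ over all extensions $x$ of $v$ is at most $-1/4$. Adding over the prefixes of even length gives, for uniformly distributed $x$,

$$\mathbb E\log\frac{\psi(x,x)}{\psi(\epsilon,x)}\leqslant-\frac{n-1}{8}.$$

On the other hand,

$$\frac{\psi(x,x)}{\psi(\epsilon,x)}=M(x)\,\frac{U_{s(\epsilon)}(x)}{U_{s(x)}(x)}\geqslant\big(2^nL\,U(x)\big)^{-2},$$

and $\mathbb E\log(2^nU(x))\leqslant0$ by Jensen's inequality. Hence $\log L\geqslant(n-1)/16$, which is false for $n>17$. $\square$

## 5 Conclusion

Whether a graphical hypothesis has an ideal test is decided by its triples and holes. Either an enumerable member dominates all others within a constant, or every enumerable member misses another one by an exponential factor. Chordal graphs give the familiar expressions in Kolmogorov complexity. A collider forces totality, and the failures for directed graphs arise when this totality conflicts with a second independence statement. For long binary timeseries the conditional independence form of the influence-free hypothesis has no universal element, in contrast with its structural equation form in [2].

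It is left open which finite lists of conditional independence statements, not necessarily given by a graph, have a universal element. The best constants in the exponential gaps are also not determined.

## Convex sets in chordal graphs

A vertex is *simplicial* if its neighbours form a clique. Dirac's lemma [5] states that a chordal graph is complete or has two non-adjacent simplicial vertices.

*Proof of Lemma 2.2.* (i) The sets $(pa(v)\cap S)+v$ are cliques, so a Markov function splits. Conversely, let $v$ have no children in $S$. The factors that involve $v$ multiply to a function of $x_v$ and $x_{pa(v)\cap S}$. Write this function as a kernel times its sum over $x_v$. That sum is a function on the clique $pa(v)\cap S$, so induction applies to $S-v$.

(ii) The set $B$ contains the parents of its vertices, so $P_B$ is Markov for $G[B]$ and splits. Each clique meets at most one connected component $D$ of $B\setminus S$. By convexity, the neighbours of $D$ in $S$ form a clique. Summing the product of the factors that meet $D$ over $x_D$ leaves a function on this clique. Hence $P_S$ splits.

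(iii) The graph $G[B]$ has no colliding triple, and hence no hole. Let $D$ be a component of $S\setminus A$, and let $C'$ be the set of its neighbours in $A$. By convexity of $A$, the set $C'$ is a clique. By Dirac's lemma, some $v\in D$ is simplicial in $G[D\cup C']$. This graph contains all neighbours of $v$ in $S$.

Consider a path between two vertices of $S-v$ whose inner vertices lie in $(B\setminus S)+v$. If it avoids $v$, its ends are adjacent by convexity of $S$. Otherwise both ends are adjacent to $v$ for the same reason, and hence to each other. So $S-v$ is convex. $\square$
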